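# The Complexity of Near-Optimal Model-based Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model-based pricing framework of Chen, Koutris and Kumar, a broker sells noisy versions of a machine learning model. A pricing function is arbitrage-free exactly when it is monotone and subadditive in the precision of the noise. They proved that revenue maximization is coNP-hard and gave an algorithm that earns half of the optimal revenue. We ask how much computation it takes to earn the other half. We first show that exact revenue maximization is $\Sigma_2^p$-complete. Next, we show that the worst-case ratio of their relaxation is exactly $1/(1+\ln 2)\approx 0.59$. We then give an algorithm that earns a $1-\varepsilon$ fraction of the optimum, with exactly arbitrage-free prices, in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $(1/\varepsilon)^{1-\delta}$ for any $\delta>0$, even when the versions are equally spaced.

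## 1 Introduction

A trained model can be sold in many versions by adding different amounts of noise to it. In the *model-based pricing* (MBP) framework of Chen, Koutris and Kumar [1], the noise is Gaussian, and a version is identified by its *precision*, the inverse of its variance. By averaging several purchases with suitable weights, a buyer can add up their precisions. The price must therefore be a monotone and subadditive function of precision.

***Revenue Maximization.*** The broker knows which versions are in demand and what buyers will pay for them, and wants the most profitable arbitrage-free prices. It is shown in [1] that this problem is coNP-hard. The algorithm given there restricts attention to functions whose price per unit of precision is non-increasing, and guarantees half of the optimal revenue. To our knowledge, no better ratio has been stated since. This leaves a basic question: *what is the computational cost of earning all but an $\varepsilon$ fraction of the optimal revenue?*

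***Desiderata and Challenges.*** The approximation should affect only the revenue. The prices themselves should be exactly arbitrage-free, and it should be easy to quote a price for any precision. This takes some care, since even testing a finite price list for arbitrage is hard [1]. Moreover, the constraints are not local: many copies of a very cheap version can undercut a very expensive one.

A tight lower bound faces a different obstacle. A broker who may lose an $\varepsilon$ fraction of the revenue needs only about $1/\varepsilon$ prices at each scale. We must therefore encode a hard problem with nearly $1/\varepsilon$ variables in the additive relations among about $1/\varepsilon$ consecutive integers.

***Our Solution.*** The cost turns out to be $2^{(1/\varepsilon)^{1\pm o(1)}}$, up to a polynomial in the input length. The lower bound assumes the Exponential Time Hypothesis (ETH).

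Our algorithm scans the price levels from low to high. It remembers the recent offers, and summarizes all cheaper offers by a single exchange rate. A rounding argument shows that each offer can be chosen from $\mathrm{poly}(1/\varepsilon)$ quantiles of the demand.

For the lower bound, we show that every bounded-degree graph on $N$ vertices has a subdivision that can be labelled by integers of size $N^{1+o(1)}$, so that the sum along each edge arises from no other pair of labels. Edges then correspond exactly to arbitrage opportunities.

***Summary of Contributions.***

- We give an efficient polynomial-time approximation scheme for revenue maximization (Theorem 10). It allows arbitrary valuations, including several valuations for the same version.
- We prove that its dependence on $\varepsilon$ is essentially optimal under ETH, and that there is no fully polynomial scheme unless P = NP (Theorem 5).
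- We prove that the exact problem is $\Sigma_2^p$-complete (Theorem 3).
- We determine the exact worst-case ratio of the relaxation of [1] (Theorem 6).

***Outline.*** Section 2 discusses related work, and Section 3 defines the problem. Section 4 contains the hardness results, Section 5 analyzes the relaxation, and Section 6 gives the algorithm. Section 7 concludes. The longer proofs are in Appendix A.

## 2 Related Work

***Pricing Queries and Models.*** Li, Li, Miklau and Suciu [2] studied arbitrage among noisy query answers. The revenue problem considered here is from [1], whose construction for subadditive interpolation we reuse in Lemma 2. Dealer [3] extends the relaxation of [1] to markets with several valuations per version.

Wu et al. [4] place query pricing and model pricing in a general Bayesian framework. They show that their general problem has no polynomial-time approximation scheme unless P = NP, and give an additive scheme when the numbers of buyer types and actions are constant. For threshold utilities, they give a logarithmic approximation when arbitrage can be detected efficiently, and a dynamic program that generalizes those of [1, 3]. Our guarantee is multiplicative and holds for any number of buyer types.

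***Algorithmic Pricing.*** If prices only have to be monotone, our problem becomes item pricing in the FedEx setting, which Chawla, Rezvan, Teng and Tzamos [5] solve in polynomial time. They also give an approximation scheme for general ordered items. In their ordered setting a bundle is worth as much as its best item, so low qualities cannot be added up. The positive half of Theorem 6 combines a lemma of [1] with the random scaling technique of Chawla, Teng and Tzamos [6].

Grüne, Henke, Rotenberg and Wulf [7] prove that many Stackelberg pricing games are $\Sigma_2^p$-complete, including one whose follower solves a knapsack problem. Theorem 3 is a result of the same kind for a different problem. Treating expensive items exactly and cheap items by their rate is an idea from knapsack approximation [8].

***Additive Encodings of Graphs.*** Behrend's use of squared norms to exclude unwanted sums [9] is a standard tool in lower bounds for subset sum; see, for example, [10]. We combine it with Beneš's permutation routing [11] to obtain labels of almost linear size. The behavior of independent sets under subdivision is due to Poljak [12].

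## 3 Model-based Pricing Framework

A *market* $I$ consists of $n$ triples of rationals $(a_j,v_j,b_j)$ with $a_j,v_j>0$ and $b_j\ge0$. Buyer $j$ wants precision $a_j$, has valuation $v_j$, and has demand $b_j$. We write $b(J)=\sum_{j\in J}b_j$, and $|I|$ for the bit length of $I$. Throughout, $\log$ has base 2 and $\mathbb N$ contains $0$.

**Definition 1.** *A pricing function $p:[0,\infty)\to[0,\infty)$ is* well-behaved *if it is non-decreasing and $p(x+y)\le p(x)+p(y)$ for all $x,y$. It* serves *buyer $j$ if $p(a_j)\le v_j$. We set*
$$\mathrm{Rev}(p)=\sum_{j=1}^n b_j\,p(a_j)\,\mathbf 1_{p(a_j)\le v_j},\qquad \mathrm{OPT}=\sup_{p\text{ well-behaved}}\mathrm{Rev}(p).$$

This is problem (3) of [1] with objective $T_{\mathrm{BV}}$. By [1, Theorem 5], monotonicity and subadditivity in the precision characterize arbitrage-freeness for the Gaussian mechanism under square loss.

We use three immediate closure properties. A positive multiple of a well-behaved function is well-behaved. So is the maximum of finitely many well-behaved functions. So is $\min\{c,f\}$, for any constant $c>0$ and any non-decreasing subadditive $f:[0,\infty)\to[0,\infty]$.

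For a nonempty set $S$ of buyers, define
$$c_S(x)=\min\Big\{\sum_{j\in S}m_jv_j:\ \sum_{j\in S}m_ja_j\ge x,\ m_j\in\mathbb N\Big\}.$$

**Lemma 1.** *We have $\mathrm{OPT}=\max_S\sum_{j\in S}b_jc_S(a_j)$. The optimum is attained by a function $p^*$ with $\min_jv_j\le p^*(x)\le\max_jv_j$ for all $x>0$.*

*Proof.* The function $c_S$ is well-behaved and serves $S$. By monotonicity and subadditivity, every well-behaved $p$ that serves $S$ satisfies $p\le c_S$ on $(0,\infty)$. This proves the formula. For a maximizing $S$, take $p^*=\min\{c_S,\max_jv_j\}$. □

## 4 Hardness Results

The hardness proof in [1] rests on the difficulty of detecting arbitrage. There is a second difficulty, which is deciding whom to serve.

Let $S,\mathcal T$ be disjoint finite sets of positive integers, and let $w>0$. The market $I(S,\mathcal T,w)$ has

- a buyer $(s,\ s,\ 1/s)$ for each *item* $s\in S$, and
- a buyer $(T,\ T+\tfrac12,\ 2w)$ for each *target* $T\in\mathcal T$.

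Its valuations increase strictly with precision. For $X\subseteq S$, let $\langle X\rangle$ be the set of non-negative integer combinations of elements of $X$.

**Lemma 2.** *In the market $I(S,\mathcal T,w)$,*
$$\mathrm{OPT}=2w\sum_{T\in\mathcal T}T+\max_{X\subseteq S}\big(|X|+w\,|\mathcal T\setminus\langle X\rangle|\big).$$

*Proof.* Let $p$ be well-behaved, and let $X$ be the set of items whose buyers it serves. These buyers contribute at most $|X|$. A target $T\in\langle X\rangle$ has $p(T)\le T$, so it contributes at most $2wT$. Any other target contributes at most $2wT+w$.

Conversely, fix $X$. Let $\mu(x)$ be the least element of $\langle X\rangle$ that is at least $x$, or $\infty$ if there is none. Put $p(x)=\min\{\mu(x),x+\frac12\}$. This function is non-decreasing, and $p(x)\ge x$.

If $p(x)=\mu(x)$ and $p(y)=\mu(y)$, then $p(x)+p(y)\ge\mu(x+y)$. Otherwise $p(x)+p(y)\ge x+y+\frac12$. Hence $p$ is subadditive. It charges $x$ at each $x\in\langle X\rangle$ and $x+\frac12$ at every other positive integer, so it earns at least the amount stated for $X$. □

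### 4.1 Exact Optimization

The two difficulties together place the problem at the second level of the polynomial hierarchy. The proof is in Appendix A.

**Theorem 3.** *Given a market and a rational $R$, deciding whether $\mathrm{OPT}\ge R$ is $\Sigma_2^p$-complete. This holds even if valuations increase strictly with precision.*

### 4.2 Approximate Optimization

A *grid market* has $a_j=j$, $v_j\in\{j,j+\frac12\}$ and $b_j\in\{0,1/j,2\}$ for $j=1,\dots,n$. In such a market, a price list can be tested for arbitrage in polynomial time, and Lemma 1 gives $\mathrm{OPT}$ in time $2^n\mathrm{poly}(n)$. We show that this exhaustive search is close to the best possible.

**Definition 2.** *A $U$-labelling of a graph $G$ is an injective map $\sigma$ from its vertices to the integers in $[2U,3U)$ with the following property. If $zz'$ is an edge, and $y,y'$ are vertices, possibly equal, with $\sigma(y)+\sigma(y')=\sigma(z)+\sigma(z')$, then $\{y,y'\}=\{z,z'\}$.*

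Making all pairwise sums distinct would require $U$ to be quadratic in the number of vertices. After subdividing the edges, we can do much better. The proof is in Appendix A.

**Lemma 4.** *Fix $\Delta$. Let $H$ be a graph with $N\ge2$ vertices and maximum degree at most $\Delta$. Put $r=\lceil\sqrt{\log N}\,\rceil$, and form $G$ by replacing each edge of $H$ with a path of $2r-1$ edges. Then a $U$-labelling of $G$ with $U\le N\cdot2^{O(\sqrt{\log N})}$ can be computed in polynomial time.*

Write $\alpha(H)$ for the independence number of $H$. We use two known facts.

**Fact 1** ([13]). *Under ETH, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.*

**Fact 2** ([14, 15]). *There are constants $\Delta$ and $\gamma>0$, and a polynomial-time algorithm, with the following property. Given a 3-CNF formula with $m$ clauses, the algorithm returns an integer $\alpha_0$ and a graph $H$ of maximum degree at most $\Delta$ on $N\le m\,\mathrm{polylog}(m)$ vertices. If the formula is satisfiable, then $\alpha(H)\ge\alpha_0$. Otherwise $\alpha(H)\le\alpha_0-\gamma N$.*

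Fact 2 is Dinur's PCP theorem with quasi-linear length, followed by the linear-size reductions of Papadimitriou and Yannakakis.

**Theorem 5.** *Given a grid market with $n$ buyers, it is NP-hard to compute a number in $[(1-1/n)\mathrm{OPT},\mathrm{OPT}]$. There is a constant $C$ such that, under ETH, this cannot be done in time $2^{\psi(n)}\mathrm{poly}(n)$, where $\psi(n)=n/2^{C\sqrt{\log n}}$.*

*Proof.* Take a formula with $m$ clauses, where we may assume that $m$ is large. Obtain $H$ from Fact 2, and then $G=(V,E)$ and $\sigma$ from Lemma 4. Inserting two new vertices in an edge raises the independence number by exactly one [12]. Hence
$$\alpha(G)=\alpha(H)+(r-1)|E(H)|.$$

Consider $I(S,\mathcal T,1)$, where $S=\sigma(V)$ and $\mathcal T=\{\sigma(z)+\sigma(z'):zz'\in E\}$. Different edges give different targets. All targets lie in $[4U,6U)$, so any representation of a target as a sum of items has exactly two terms. By Definition 2, the target of an edge lies in $\langle X\rangle$ if and only if $X$ contains the labels of both its ends.

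Let $e(X)$ be the number of such edges. Deleting one end of each of them from $X$ leaves an independent set, so $\max_X(|X|-e(X))=\alpha(G)$. Lemma 2 gives
$$\mathrm{OPT}=Z+\alpha(H),\qquad\text{where}\quad Z=2\sum_{T\in\mathcal T}T+|E|+(r-1)|E(H)|.$$
The number $Z$ is computable in polynomial time. Since $|V|\le U$ and $|E|\le2U$, we also have $\mathrm{OPT}\le24U^2+3U\le27U^2$.

Both $U$ and $U^2/N$ are at most $m\cdot2^{O(\sqrt{\log m})}$. So for a large enough integer constant $c$, the number $n=m\cdot2^{c\lceil\sqrt{\log m}\rceil}$ exceeds both $6U$ and $27U^2/(\gamma N)$. Add a buyer $(j,j,0)$ at each unused precision $j\le n$. The result is a grid market with the same optimum, and $\mathrm{OPT}/n<\gamma N$.

If the formula is satisfiable, every number in $[(1-1/n)\mathrm{OPT},\mathrm{OPT}]$ exceeds $Z+\alpha_0-\gamma N$. If it is not, no such number does. This proves NP-hardness. For $C=c+1$ we have $\psi(n)\le n/2^{C\sqrt{\log m}}=o(m)$, so Fact 1 gives the second claim. □

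Taking $\varepsilon=1/n$ gives the following.

**Corollary 5.1.** *Unless P = NP, revenue maximization has no fully polynomial-time approximation scheme. Under ETH, for every $\delta\in(0,1)$, it has no $(1-\varepsilon)$-approximation scheme with running time $2^{O((1/\varepsilon)^{1-\delta})}\mathrm{poly}(|I|)$.*

## 5 Approximating Subadditivity

Before giving the algorithm, we determine how far the existing method can go. Call $q:[0,\infty)\to[0,\infty)$ *relaxed* if it is non-decreasing and $q(x)/x$ is non-increasing on $(0,\infty)$. Let $\mathrm{REL}$ be the largest revenue of a relaxed function. When valuations are monotone in the precision, the dynamic program of [1] computes $\mathrm{REL}$ in $O(n^2)$ steps.

We use Lemmas 8 and 9 of [1]. They state that every relaxed function is well-behaved, and that for every well-behaved $p$ there is a relaxed $q$ with $p/2\le q\le p$ on $(0,\infty)$.

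**Theorem 6.** *Every market satisfies $\mathrm{REL}\ge\mathrm{OPT}/(1+\ln2)$. The constant is best possible, even if valuations increase strictly with precision.*

*Proof.* Put $c=1/(1+\ln2)$, and choose a relaxed $q$ with $p^*/2\le q\le p^*$. Draw $\theta$ from the distribution with an atom of mass $c$ at $1$ and density $c/\theta$ on $(1,2]$. The function $\theta q$ is relaxed.

Suppose $p^*$ serves $j$, and put $u=p^*(a_j)/q(a_j)\in[1,2]$. Then $\theta q$ serves $j$ whenever $\theta\le u$. The expected payment per unit of demand is at least
$$c\,q(a_j)+\int_1^u\theta q(a_j)\,\frac c\theta\,d\theta=c\,p^*(a_j).$$
Summing over buyers proves the bound.

For tightness, take buyers $j=0,\dots,m$ with $a_j=1+j/m^2$ and $v_j=1+j/m$. Choose demands so that $\sum_{i\ge j}b_i=1/v_j$ for all $j$. Any non-decreasing function with values in $[1,2]$ is subadditive, so every buyer can be charged their valuation. Thus
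$$\mathrm{OPT}=\sum_jb_jv_j=1+\sum_{j=0}^{m-1}\frac1{m+j+1}\ \longrightarrow\ 1+\ln2.$$
If $j$ is the first buyer served by a relaxed $q$, then $q(a_i)\le(a_i/a_j)v_j\le(1+1/m)v_j$ for all $i\ge j$. Hence $\mathrm{REL}\le1+1/m$. □

## 6 Algorithms for Revenue Optimization

Fix $\varepsilon\in(0,\frac12]$, and scale the valuations so that $\min_jv_j=1$. Let $k$ be the least power of two with $k\ge4/\varepsilon$. Put
$$\kappa=1+1/k,\qquad K=k\log k,\qquad M=4Kk^3,\qquad A=\{0,a_1,\dots,a_n\}.$$

Define *price levels* by $V_{ke+i}=2^e(1+i/k)$ for $e\in\mathbb Z$ and $0\le i<k$. They satisfy
$$V_0=1,\qquad V_\ell<V_{\ell+1}\le\kappa V_\ell,\qquad V_{\ell+K}=kV_\ell.$$
Let $\nu_j$ be the least $\ell$ with $V_\ell\ge v_j$, and let $L=\max_j\nu_j$. Then $V_{\nu_j}\le\kappa v_j$ and $0\le\nu_j\le L=O(k|I|)$.

### 6.1 From Offers to Pricing Functions

**Definition 3.** *A* ladder *is a sequence $t=(t_0,\dots,t_L)$ of elements of $A$. We put $t_i=0$ for $i<0$.*

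We think of $t_i$ as an offer of precision $t_i$ at price $V_i$. For $-1\le\ell\le L$, define the *window* and the *rate* by
$$W_\ell=\{\ell-K+1,\dots,\ell\},\qquad \rho_\ell=\max_{i\le\ell-K}t_i/V_i.$$

An *$\ell$-purchase* consists of a real number $y\ge0$ and integers $m_i\ge0$ for $i\in W_\ell$. Its cost and its precision are, respectively,
$$y+\sum_{i\in W_\ell}m_iV_i\qquad\text{and}\qquad\rho_\ell\, y+\sum_{i\in W_\ell}m_it_i.$$
Thus offers in the window are bought whole, and cheaper offers may be bought fractionally.

Let $f_\ell(x)$ be the least cost of an $\ell$-purchase with precision at least $x$, or $\infty$ if there is none. Let $R_\ell$ be the largest precision of an $\ell$-purchase with cost at most $V_\ell$. Then $f_\ell(x)\le V_\ell$ if and only if $x\le R_\ell$.

Since purchases can be added, each $f_\ell$ is non-decreasing and subadditive. When an offer leaves the window, the money spent on it can be moved into $y$ without losing precision. Therefore
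$$f_{\ell+1}\le f_\ell,\qquad 0=R_{-1}\le R_0\le\dots\le R_L,\qquad t_\ell\le R_\ell.\tag{1}$$

We associate a pricing function and a score with the ladder:
$$p_t(x)=\frac1\kappa\max_{-1\le\ell\le L}\min\{V_\ell,f_\ell(x)\},$$
$$\mathrm{Score}(t)=\sum_{\ell=0}^LV_\ell\cdot b\big(\{j:\ R_{\ell-1}<a_j\le R_\ell,\ \ell\le\nu_j\}\big).\tag{2}$$

**Lemma 7.** *The function $p_t$ is well-behaved, and $\mathrm{Rev}(p_t)\ge\mathrm{Score}(t)/\kappa^2$. Each $R_\ell$, and the value $p_t(x)$ at a rational $x$, can be computed in time polynomial in $k$ and the bit lengths of $I$ and $x$.*

*Proof.* The closure properties of Section 3 show that $p_t$ is well-behaved.

Suppose $R_{\ell-1}<x\le R_\ell$. In the maximum that defines $p_t(x)$, the term with index $\ell-1$ equals $V_{\ell-1}$. Every term with index below $\ell$ is at most $V_\ell$. By (1), every other term is at most $f_\ell(x)\le V_\ell$. Hence
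$$V_\ell/\kappa^2\le V_{\ell-1}/\kappa\le p_t(x)\le V_\ell/\kappa.$$
A buyer counted in term $\ell$ of (2) has $V_\ell/\kappa\le v_j$. This buyer is therefore served at a price of at least $V_\ell/\kappa^2$. No buyer is counted twice, so the revenue bound follows.

For the computation, put $u=2^{\lfloor\ell/k\rfloor}/k^2$. Every $V_i$ with $i\in W_\ell$ is an integer multiple of $u$, and $V_\ell<2k^2u$. For each integer $0\le c\le V_\ell/u$, the usual knapsack recursion finds the largest precision $P(c)$ obtainable from whole offers in the window at cost at most $cu$. Then
$$R_\ell=\max_c\big(P(c)+\rho_\ell(V_\ell-cu)\big),$$
$$\min\{V_\ell,f_\ell(x)\}=\min\Big\{V_\ell,\ \min_c\Big(cu+\frac{\max\{x-P(c),0\}}{\rho_\ell}\Big)\Big\}.$$
Here $0/0$ is read as $0$, and a positive number divided by $0$ as $\infty$. □

The next lemma shows that allowing fractional purchases costs little.

**Lemma 8.** *Let $p$ be well-behaved, and suppose $p(t_i)\le V_i$ whenever $t_i>0$. Then*
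$$\mathrm{Score}(t)\ge\frac1\kappa\sum_{j:\ a_j\le t_{\nu_j}}b_j\,p(a_j).$$

*Proof.* Suppose $a_j\le t_{\nu_j}$. By (1), there is an $\ell$ with $0\le\ell\le\nu_j$ and $R_{\ell-1}<a_j\le R_\ell$. So $j$ contributes $b_jV_\ell$ to the score.

Take an $\ell$-purchase with cost at most $V_\ell$ and precision at least $a_j$. If $\rho_\ell=0$, discard $y$. Otherwise, let $i\le\ell-K$ attain the rate $\rho_\ell$, and replace $y$ by $\lceil y/V_i\rceil$ whole copies of offer $i$. This loses no precision and adds at most $V_i\le V_\ell/k$ to the cost. Finally, discard all offers of zero precision. Monotonicity and subadditivity now give $p(a_j)\le\kappa V_\ell$. □

### 6.2 Reducing the Number of Offers

A window has $(n+1)^K$ possible contents. We now remove $n$ from the base of this exponential.

For $h\ge0$, define the *block* $B_h=\{hK,\dots,(h+1)K-1\}$. For $\lambda\le\lambda'$ in $A$, put
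$$J(h,\lambda,\lambda')=\{j:\ \nu_j\in B_h,\ \lambda<a_j\le\lambda'\}.$$
Let $F(x)$ be the total demand of the buyers in this set with $a_j\le x$. For $i=0,\dots,M$, let $\xi_i$ be the least element of $A$ with $\xi_i\ge\lambda$ and $F(\xi_i)\ge(i/M)F(\lambda')$. Define
$$Q(h,\lambda,\lambda')=\{\xi_0,\dots,\xi_M\}.$$

Note that $\xi_0=\lambda$. If $\tau\in A\cap[\lambda,\lambda']$ and $\tau^-$ is the largest element of $Q(h,\lambda,\lambda')$ that is at most $\tau$, then
$$F(\tau)-F(\tau^-)\le F(\lambda')/M.\tag{3}$$
This is trivial when $F(\lambda')=0$. Otherwise it follows from $\xi_i\le\tau$ for $i=\lfloor MF(\tau)/F(\lambda')\rfloor$.

**Definition 4.** *The contents $(t_i)_{i\in W_\ell}$ of a window are* admissible *if, for every block $B_h$ that meets $W_\ell$, there are $\lambda\le\lambda'$ in $A$ with $t_i\in Q(h,\lambda,\lambda')$ for all $i\in W_\ell\cap B_h$. A ladder is* admissible *if the contents of all its windows are.*

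A window meets at most two blocks. It therefore has at most $(n+1)^4(M+1)^K$ admissible contents, and these can be listed directly.

**Lemma 9.** *Some admissible ladder satisfies $\mathrm{Score}(t)\ge(1-1/k)\,\mathrm{OPT}/\kappa$.*

*Proof.* Take $p^*$ from Lemma 1. For $\ell\in\mathbb Z$, let $\tau_\ell$ be the largest $a_j$ with $p^*(a_j)\le V_\ell$, or $0$ if there is none. By monotonicity,
$$a_j\le\tau_\ell\iff p^*(a_j)\le V_\ell.\tag{4}$$
Put $\lambda_h=\tau_{hK-1}$, $J_h=J(h,\lambda_h,\lambda_{h+1})$ and $Q_h=Q(h,\lambda_h,\lambda_{h+1})$.

For $\ell\in B_h$ with $\ell\le L$, we have $\lambda_h\le\tau_\ell\le\lambda_{h+1}$. Let $t_\ell$ be the largest element of $Q_h$ that is at most $\tau_\ell$. The resulting ladder is admissible, and it satisfies the hypothesis of Lemma 8 with $p=p^*$.

Call $j$ *lost* if $p^*$ serves $j$ but $a_j>t_{\nu_j}$. By Lemma 8, it suffices to show that lost buyers contribute at most $\mathrm{OPT}/k$ to $\mathrm{Rev}(p^*)$.

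Fix $\ell\in B_h$. By (4), a lost buyer with $\nu_j=\ell$ has $t_\ell<a_j\le\tau_\ell$, and so belongs to $J_h$. By (3), these buyers have total demand at most $b(J_h)/M$. Their prices are at most $V_\ell\le k^{h+1}$. Each block has $K$ levels, so all lost buyers together contribute at most
$$\frac{Kk}{M}\sum_hk^h\,b(J_h).\tag{5}$$

We bound this sum by the revenue of another well-behaved function. Since $V_{hK-1}\ge k^h/2$, the definition of $J_h$ and (4) give, for every $j\in J_h$,
$$v_j>k^h/2,\qquad k^h/2<p^*(a_j)\le k^{h+1}.$$
Hence $p^*/(2k)$ serves $j$ at a price of at least $k^h/(4k)$. The sets $J_h$ are disjoint, so
$$\sum_hk^h\,b(J_h)\le4k\,\mathrm{Rev}\big(p^*/(2k)\big)\le4k\,\mathrm{OPT}.$$
Therefore (5) is at most $(4Kk^2/M)\,\mathrm{OPT}=\mathrm{OPT}/k$. □

### 6.3 The Dynamic Program

**Theorem 10.** *There is a deterministic algorithm that, given a market $I$ and $\varepsilon\in(0,\frac12]$, finds a well-behaved pricing function with revenue at least $(1-\varepsilon)\mathrm{OPT}$ in time*
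$$2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\cdot\mathrm{poly}(|I|).$$
*The function can then be evaluated at any rational $x$ in time polynomial in $1/\varepsilon$, $|I|$ and the bit length of $x$.*

*Proof.* We find an admissible ladder of maximum score. A *state* at level $\ell$ consists of admissible contents for $W_\ell$, with zeros at negative indices, together with a rate
$$\rho\in\{a/V_i:\ a\in A,\ 0\le i\le L\}.$$
At level $-1$ we keep only the state whose contents and rate are zero. A state at level $\ell$ determines $R_\ell$, which we compute as in Lemma 7.

Draw an arc from a state at level $\ell-1$ with rate $\rho$ to a state at level $\ell$ with rate $\rho'$ if their contents agree on $W_{\ell-1}\cap W_\ell$ and
$$\rho'=\max\{\rho,\ t_{\ell-K}/V_{\ell-K}\}.$$
The entry $t_{\ell-K}$ is part of the first state. The two states determine term $\ell$ of (2), which we take as the weight of the arc.

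Paths from level $-1$ to level $L$ correspond exactly to admissible ladders, and the weight of a path is the score of its ladder. Each level has at most $(n+1)^5(L+1)(M+1)^K$ states, and $(M+1)^K=2^{O(k\log^2k)}$. So a heaviest path in this acyclic graph can be found in the stated time.

Return $p_t$ for the corresponding ladder $t$. By Lemmas 7 and 9,
$$\mathrm{Rev}(p_t)\ge(1-1/k)\,\kappa^{-3}\,\mathrm{OPT}\ge(1-4/k)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$
Lemma 7 also gives the evaluation time. □

## 7 Conclusion and Future Work

A broker can earn nearly the optimal revenue with prices that are exactly arbitrage-free and easy to quote. Under ETH, the cost of finding such prices grows as $2^{(1/\varepsilon)^{1\pm o(1)}}$. Requiring non-increasing unit prices avoids this cost, but can lose about 41% of the revenue.

Two directions remain open. First, the exponents in our upper and lower bounds differ by a factor $2^{O(\sqrt{\log(1/\varepsilon)})}$, which comes mainly from Lemma 4. Second, each buyer in our market wants one fixed version, as in [1]. It would be interesting to know whether the same running time is possible when buyers choose the version that maximizes their utility.

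## A Missing Proofs

### Proof of Theorem 3

***Membership.*** Scale the valuations and $R$ so that the valuations are integers. By Lemma 1, $\mathrm{OPT}\ge R$ if and only if there are a nonempty set $S$ of buyers and integers $0\le z_j\le v_j$, for $j\in S$, such that $\sum_{j\in S}b_jz_j\ge R$ and $z_j\le c_S(a_j)$ for every $j\in S$.

The last condition says that, for all $j\in S$ and all integers $0\le m_i\le\lceil a_j/a_i\rceil$,
$$\sum_{i\in S}m_ia_i\ge a_j\ \Longrightarrow\ \sum_{i\in S}m_iv_i\ge z_j.$$
All quantified objects have polynomial length, so the problem is in $\Sigma_2^p$.

***Hardness.*** We reduce from Generalized Subset Sum, which is $\Sigma_2^p$-complete [16]. Its input consists of integers $u_0,u_1,\dots,u_m$ and an index $g\le m$. The question is whether
$$\exists\,\beta_1,\dots,\beta_g\in\{0,1\}\quad\forall\,\beta_{g+1},\dots,\beta_m\in\{0,1\}:\qquad\sum_{i=1}^m\beta_iu_i\ne u_0.$$
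By complementing variables and deleting zero coefficients, we may assume $u_1,\dots,u_m>0$. We may also assume $m\ge2$ and $0\le u_0\le\sum_{i\ge1}u_i$, since the other cases are trivial.

Put $D=1+m\sum_{i\ge1}u_i$, $B=m+1$ and $Y=DB^m$. Let $S$ consist of the $2m$ items
$$s_{i,\beta}=Y+DB^{i-1}+\beta u_i\qquad(1\le i\le m,\ \beta\in\{0,1\}).$$
Let $\mathcal T$ consist of the targets
$$T_0=mY+D\sum_{i=1}^mB^{i-1}+u_0,\qquad T_i=s_{i,0}+s_{i,1}\quad(1\le i\le g).$$

Read these numbers in mixed radix, with a lowest digit of radix $D$, then $m$ index digits of radix $B$, and a top digit of weight $Y$. Their digits show that the items and targets are all distinct.

Every target is below $(m+1)Y$ and every item exceeds $Y$. So a representation of a target uses at most $m$ items, and no carries occur in the sum. Comparing digits gives, for every $X\subseteq S$:

- for $1\le i\le g$, we have $T_i\in\langle X\rangle$ if and only if both $s_{i,0}$ and $s_{i,1}$ lie in $X$;
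- $T_0\in\langle X\rangle$ if and only if some $\beta\in\{0,1\}^m$ has $s_{i,\beta_i}\in X$ for all $i$ and $\sum_i\beta_iu_i=u_0$.

Apply Lemma 2 with $w=2$, and put $n_i=|X\cap\{s_{i,0},s_{i,1}\}|$. The quantity to be maximized is
$$\sum_{i\le g}\big(n_i+2\cdot\mathbf 1_{n_i\le1}\big)+\sum_{i>g}n_i+2\cdot\mathbf 1_{T_0\notin\langle X\rangle}\ \le\ 3g+2(m-g)+2.$$
Equality holds exactly when $n_i=1$ for $i\le g$, $n_i=2$ for $i>g$, and $T_0\notin\langle X\rangle$. Such a set $X$ is precisely a choice of $\beta_1,\dots,\beta_g$ that no choice of the remaining variables completes to the sum $u_0$.

The answer is therefore yes if and only if $\mathrm{OPT}\ge4\sum_{T\in\mathcal T}T+2m+g+2$. □

### Proof of Lemma 4

Put $\omega=\lceil N^{1/r}\rceil$ and $\Omega=\{0,\dots,\omega-1\}$. Identify the vertices of $H$ with distinct points of $\Omega^r$. Let
$$(d_1,\dots,d_{2r-1})=(1,2,\dots,r-1,r,r-1,\dots,2,1).$$

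***Routing.*** We use the following classical fact [11]. Every permutation $\pi$ of $\Omega^r$ can be written as $\pi_{2r-1}\circ\dots\circ\pi_1$, where each $\pi_i$ is a permutation that changes only coordinate $d_i$. The factors can be found in time polynomial in $\omega^r$.

We recall the proof, which is by induction on $r$. The case $r=1$ is trivial. For $r>1$, write $\bar x$ for $x$ with its first coordinate deleted. Form a bipartite multigraph on two copies of $\Omega^{r-1}$, with an edge from $\bar x$ to $\overline{\pi(x)}$ for each $x\in\Omega^r$. This multigraph is $\omega$-regular, so by König's theorem it has a proper edge colouring $\chi$ with colours in $\Omega$. Route each $x$ by
$$x\ \mapsto\ (\chi(x),\bar x)\ \mapsto\ (\chi(x),\overline{\pi(x)})\ \mapsto\ \pi(x).$$
The first and last maps are permutations that change only coordinate 1. For each fixed colour, the middle map is a permutation of $\Omega^{r-1}$, to which we apply induction.

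***Positions and types.*** Greedily partition the edges of $H$ into matchings indexed by $c=1,\dots,2\Delta$, some possibly empty. Orient every edge arbitrarily. For each $c$, factor as above the permutation of $\Omega^r$ that swaps the ends of each edge in matching $c$ and fixes all other points.

For an edge $(u,v)$ of matching $c$, applying the factors in turn gives a sequence
$$u=x^0,\ x^1,\ \dots,\ x^{2r-1}=v.$$
For $1\le i\le2r-2$, give the $i$-th internal vertex of the corresponding path in $G$ the *position* $x^i$ and the *type* $(c,\ i,\ x^i_{d_i},\ x^i_{d_{i+1}})$. Give an original vertex $x$ of $H$ the position $x$ and the type $(0,0,x_1,x_1)$.

There are at most $\Gamma=(2\Delta+1)(2r-1)\omega^2$ types, which we number by integers in $[0,\Gamma)$. Write $x(z)$ for the position of a vertex $z$, and $\theta(z)$ for the number of its type. The construction has two properties.

(a) *A vertex is determined by its position and type.* Indeed, the edges of one matching have distinct tails, and the first $i$ factors compose to a permutation.

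(b) *For every edge $zz'$ of $G$ there is a coordinate $d$ such that $x(z)$ and $x(z')$ agree outside $d$. Moreover, every vertex with the same type as $z$ agrees with $z$ in coordinate $d$, and likewise for $z'$.* For the $i$-th edge of a path, take $d=d_i$. The types of both ends record this coordinate. At the original vertices this uses $d_1=d_{2r-1}=1$.

***Labels.*** Let $\sigma(z)$ be $2U$ plus the integer with digits
$$x(z)_1,\ \dots,\ x(z)_r,\quad\|x(z)\|_2^2,\quad\theta(z),\quad\theta(z)^2$$
in the mixed radix $2\omega,\dots,2\omega,\ 2r\omega^2,\ 2\Gamma,\ 2\Gamma^2$. Here $U$ is the product of the radices, so $\sigma(z)\in[2U,3U)$. Since $\omega\le2N^{1/r}\le2\cdot2^{\sqrt{\log N}}$, we have
$$U=8r\omega^2\Gamma^3(2\omega)^r\le8r\omega^2\Gamma^3\,4^rN=N\cdot2^{O(\sqrt{\log N})}.$$
The map $\sigma$ is injective by (a), and the construction takes polynomial time.

***Uniqueness of sums.*** Suppose $zz'$ is an edge and $\sigma(y)+\sigma(y')=\sigma(z)+\sigma(z')$. Subtract $4U$ from both sides. Every digit is less than half its radix, so there are no carries and the equality holds digit by digit.

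An unordered pair of numbers is determined by its sum and its sum of squares. So, after exchanging $y$ and $y'$ if necessary, the last two digits give $\theta(y)=\theta(z)$ and $\theta(y')=\theta(z')$. For the coordinate $d$ in (b), it follows that
$$x(y)_d=x(z)_d,\qquad x(y')_d=x(z')_d.\tag{6}$$

The other digits give
$$x(y)+x(y')=x(z)+x(z'),\qquad\|x(y)\|^2+\|x(y')\|^2=\|x(z)\|^2+\|x(z')\|^2.\tag{7}$$
By the parallelogram law, then (b), then (6),
$$\|x(y)-x(y')\|^2=\|x(z)-x(z')\|^2=\big(x(z)_d-x(z')_d\big)^2=\big(x(y)_d-x(y')_d\big)^2.$$
Hence $x(y)$ and $x(y')$ agree outside coordinate $d$, as do $x(z)$ and $x(z')$. The first equation of (7) shows that all four positions agree outside $d$. Together with (6), this gives $x(y)=x(z)$ and $x(y')=x(z')$. By (a), $y=z$ and $y'=z'$. □
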